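\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newcommand{\sd}{\Sigma\Delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\newtheorem{Theor}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rk}{Remark}

\title{On digitally buffered $\sd$ quantization for compressed sensing:\\
the dithered greedy scheme has error exponent $r+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-sparse signal can be recovered from $m$ sub-Gaussian measurements, quantized by an $r$th order $\sd$ scheme, with error about $(k/m)^{r-1/2}$. Arian and Y\i lmaz placed a fine scalar quantizer, a \emph{digital buffer}, in front of the $\sd$ quantizer and treated its rounding error as extra noise. We show that this rounding can make the system strictly more accurate. For the dithered greedy scheme with a suitable buffer, a polynomial-time decoder recovers, with high probability, all $k$-sparse signals in the unit ball with error $(k/m)^{r+1}$, up to logarithmic factors. If the buffer is tuned to a known, sufficiently small, entrywise bound on the noise, then the noise is amplified only by a constant. The exponent $r+1$ is optimal for this scheme. When the buffer is removed, no decoder can exceed the exponent $r+1/2$ or avoid amplifying the noise. With $k^3$ in place of $k$, and with random sign changes of the measurements, the same rate holds for every matrix with bounded entries and restricted isometry constant $\delta_{8k}\le 1/9$, in any row order. This includes partial Fourier and chirp sensing matrices.

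\medskip
\noindent Index Terms--compressed sensing, $\sd$ quantization, digital buffer, dithering, iterative hard thresholding
\end{abstract}

\section{Introduction}

In compressed sensing (CS), a signal $x\in\R^n$ is observed through $y=\Phi x+\eta$, where $\Phi$ is an $m\times n$ matrix and $\eta$ is noise. Recovery with $m\ll n$ is possible when $x$ lies in the set $\Sigma_k^n$ of vectors with at most $k$ non-zero entries, or when $\sigma_k(x):=\min_{v\in\Sigma_k^n}\|x-v\|_1$ is small. A digital decoder receives only a quantized version of $y$. We ask how quickly the error can decay with $m$ when the step size $\delta$ of the stored values is fixed, and how much robustness to noise this decay costs. Throughout, the columns of $\Phi$ have norm about $\sqrt m$.

\subsection{Memoryless scalar quantization}

A memoryless scalar quantizer (MSQ) rounds each measurement separately. With a fixed alphabet, its error cannot decay faster than $k/m$; see \cite{gvt} and \cite[Theorem 1]{cy}. Iterative thresholding reaches this rate up to logarithms. This was proved by Matsumoto and Mazumdar \cite{mm} for one-bit Gaussian measurements, and by Chen and Yuan \cite{cy} for dithered sub-Gaussian measurements, where the error is about $\delta k/m$.

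\subsection{$\sd$ quantization}

Let $D$ be the $m\times m$ matrix with $1$ on the diagonal and $-1$ on the subdiagonal. A stable $r$th order $\sd$ quantizer produces $q$ with $y-q=D^ru$ and $u$ bounded. Its analysis in CS began in \cite{glpsy,ksy}. Saab, Wang and Y\i lmaz \cite{swy} proved that for sub-Gaussian matrices and $Ck\log(n/k)\le\ell\le m$, a one-stage convex decoder satisfies
\begin{equation}\label{known}
\|x-\hat x\|_2\le C\Big(\delta\Big(\frac{\ell}{m}\Big)^{r-1/2}+\sqrt{\frac m\ell}\,\|\eta\|_\infty+\frac{\sigma_k(x)}{\sqrt k}\Big).
\end{equation}
The exponent $r-1/2$ was later obtained for partial Fourier matrices with $r=1$ \cite{wang}, for partial random circulant matrices \cite{fks}, and for bounded orthonormal systems with random row signs \cite{hs}. To our knowledge, it is the best published exponent for any of these matrices. It falls short of the exponent $r$ available for smooth frames \cite{blpy}. Moreover, the choice of $\ell$ that makes the first term of \eqref{known} small makes the noise term large.

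Other architectures give exponential decay, among them distributed noise shaping \cite{cg,hs}, adaptively computed thresholds \cite{bfnpw}, and non-monotone scalar quantizers \cite{bouf}. Our subject is what a $\sd$ quantizer of a given order can deliver.

\subsection{The digital buffer}

Arian and Y\i lmaz \cite{ay} extended \eqref{known} to matrices whose first $\ell$ rows form a restricted isometry, a condition they call (P1). To do so, they multiply the measurements by an $m\times m$ orthogonal matrix $U$ of singular vectors of $D^r$. Since this is impractical in analogue form, they first round the measurements with a fine step $\delta'$ and hold them in a digital buffer. They choose $\delta'$ so that the rounding does no harm.

We keep the rounding, add a dither, and omit $U$. The resulting quantizer is causal, and its buffer holds one measurement at a time. For the greedy scheme and sub-Gaussian matrices, we show that the error on bounded sparse signals is $\delta(k/m)^{r+1}$ up to logarithms, and that noise below a design level is amplified only by a constant (Section \ref{secmain}). Both properties are impossible for the same scheme without the buffer (Section \ref{seclower}).

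The reason is as follows. Let $\lambda$ be about $m/k$. The output of the greedy scheme determines sums of about $\lambda$ consecutive inputs to within roughly $\delta\lambda^{-r}$. For two signals at distance $h$, such sums differ by about $h\sqrt\lambda$, so the signals are distinguished only if $h\gtrsim\delta\lambda^{-r-1/2}$. After rounding, the two input sequences differ by jumps of size $\delta'$ at a fraction $h/\delta'$ of the indices. If $\delta'\approx\delta\lambda^{-r}$, a single jump is visible. A stretch of $\lambda$ inputs is likely to contain a jump as soon as $h\gtrsim\delta'/\lambda\approx\delta\lambda^{-r-1}$.

\section{Recovery from buffered $\sd$ measurements}\label{secmain}

\subsection{The quantizer}

Write $Q_a(t)=a\lfloor t/a+1/2\rfloor$, applied entrywise to vectors. Let $\tau\in\R^m$ be a dither with independent entries, independent of $\Phi$ and known to the decoder. The buffer computes
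\[
b=Q_{\delta'}(y+\tau).
\]
A $\sd$ quantizer then converts $b$ into $q$, with
\begin{equation}\label{state}
b-q=D^ru .
\end{equation}
Only $q$ is kept. We treat two cases.

\begin{itemize}
\item[(G)] \emph{The greedy scheme.} Here $\tau_i$ is uniform on $[-\delta/2,\delta/2)$, and $L:=\delta/\delta'$ is an even integer. We set $u_i=0$ for $i\le0$, and $q_i$ is the point of $\delta(\Z+\frac12)$ nearest to $b_i+\sum_{j=1}^r(-1)^{j-1}\binom rj u_{i-j}$, with ties rounded up. Thus $u_i\in\delta'\Z\cap[-\delta/2,\delta/2)$. Since $|q_i|\le|y_i|+(2^{r-1}+1)\delta$, bounded measurements use a finite alphabet that does not depend on $m$ or $\delta'$.
\item[(S)] \emph{Any stable scheme.} Here $\tau_i$ is uniform on $[-\delta'/2,\delta'/2)$, and the rule producing $q$ is arbitrary. We fix $\gamma>0$, and all statements refer to inputs for which \eqref{state} holds with $\|u\|_\infty\le\gamma$.
\end{itemize}

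\subsection{The measurement systems}

One condition covers all the matrices that we consider.

\smallskip
\noindent\textbf{Property (P2).} Let $\kappa\ge3$. A random matrix $\Phi\in\R^{m\times n}$ satisfies (P2) of order $(k,\kappa)$ if its rows $\phi_i$ are independent with mean zero and, for every unit vector $v\in\Sigma^n_{8k}$,
\[
\E\exp\big(\ip{\phi_i}{v}^2/\kappa^2\big)\le2\quad\text{for all } i,\qquad\qquad \Big|\frac1m\E\|\Phi v\|_2^2-1\Big|\le\frac19 .
\]
The rows need not be identically distributed, and their order plays no role. We write $\|\Phi\|_{\max}=\max_{i,j}|\Phi_{ij}|$ and $\omega=\kappa\log^2\kappa$.

\subsection{The error bound}

\begin{Theor}\label{main}
For each $r\ge1$ there are constants $C_1,C_2,C_3$, depending only on $r$, such that the following holds. Let $\Phi$ satisfy (P2) of order $(k,\kappa)$, let $K\ge1$, and put
\[
\cL=\log\big(2mn(1+1/\delta')\big),\qquad \ell=C_1\omega^4K^2k\cL^2 .
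\]
Let $\lambda$ be an integer with $2r\le\lambda\le m/\ell$, and assume that
\begin{equation}\label{step}
\delta'\ge C_2\,\delta\lambda^{-r}\log(\kappa\lambda)\ \text{ in case (G)},\qquad\quad \delta'\ge C_2\,\gamma\lambda^{1-r}\ \text{ in case (S)}.
\end{equation}
Then, with probability at least
\begin{equation}\label{prob}
1-e^{-k\log^2(2mn)}-\Prob(\|\Phi\|_{\max}>K)
\end{equation}
on the draw of $(\Phi,\tau)$, the output $\hat x$ of the decoder in Section \ref{secdec} satisfies
\begin{equation}\label{bound}
\|x-\hat x\|_2\le C_3\Big(\rho+\min\Big\{\frac{\omega^2\epsilon^2}{\rho},\ \omega\sqrt\lambda\,\epsilon\Big\}\Big),
\qquad \rho:=\frac{\delta'}{\omega\lambda},\quad \epsilon:=\|\eta\|_\infty+\frac{\sigma_k(x)}{\sqrt k},
\end{equation}
simultaneously for all $x$ with $\|x\|_2\le1$ and all $\eta\in\R^m$.
\end{Theor}

The decoder does not need to know $\epsilon$. It runs for $O(\cL)$ iterations. The main work in each is one multiplication by $\Phi$, one by $\Phi^T$, and at most $m$ linear programs in $r+1$ variables. Tuning $\delta'$ gives the following form of the result.

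\begin{cor}\label{tuned}
Let $\Phi$ satisfy (P2) of order $(k,\kappa)$, let $K\ge1$, and put $\cL_0=\log(2\kappa mn(1+1/\delta))$. Suppose that $m\ge\ell_0:=C_4\omega^4K^2k\cL_0^3$. For each $\epsilon_0\in[0,\delta/\omega^3]$ one can choose $\delta'$ and $\lambda$ in case (G) so that, with probability at least \eqref{prob},
\begin{equation}\label{clean}
\|x-\hat x\|_2\le\delta\Big(\frac{\ell_0}{m}\Big)^{r+1}+C_5\,\omega\,\epsilon_0
\end{equation}
whenever $\|x\|_2\le1$ and $\|\eta\|_\infty+\sigma_k(x)/\sqrt k\le\epsilon_0$. Here $C_4$ and $C_5$ depend only on $r$.
\end{cor}

\begin{cor}\label{onebit}
Let $\Phi$ and $m\ge\ell_0$ be as in Corollary \ref{tuned}, with $\delta=2$. There is a buffered, dithered $r$th order $\sd$ scheme with alphabet $\{\pm1\}$ for which the following holds with probability at least \eqref{prob}. Every $x\in\Sigma_k^n$ with $\|x\|_2\le1$ and $\|\Phi x\|_\infty\le1/8$ is recovered from its noise-free measurements with error at most $(\ell_0/m)^2$ if $r=1$, and at most $(\ell_0/m)^r$ if $r\ge2$.
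\end{cor}

\subsection*{Implications for sub-Gaussian matrices}

Suppose that the rows are independent, centred, isotropic and sub-Gaussian. Then (P2) holds with $\kappa=O(1)$, and $K=\kappa\sqrt{3\log(2mn)}$ gives $\Prob(\|\Phi\|_{\max}>K)\le(2mn)^{-2}$. Hence \eqref{clean} holds with $\ell_0=O(k\cL_0^4)$ and $\omega=O(1)$. Compared with \eqref{known}, the exponent increases by $3/2$ and the factor $\sqrt{m/\ell}$ disappears. For first order one-bit quantization, the rate improves from $m^{-1/2}$ to $m^{-2}$, up to logarithms.

\subsection*{Implications for bounded orthonormal systems and deterministic matrices}

Let $\Psi$ be a fixed real matrix with $\|\Psi\|_{\max}\le K$ such that $\Psi/\sqrt m$ has restricted isometry constant $\delta_{8k}\le1/9$. As in \cite{hs}, multiply each measurement by an independent random sign before quantizing it. The resulting matrix $\Phi$ satisfies (P2) with $\kappa=4K\sqrt k$, because $\ip{\phi_i}{v}^2\le8K^2k$. So \eqref{clean} holds with $\ell_0=K^6k^3$ and $\omega=K\sqrt k$, up to logarithmic factors. For complex matrices and real signals, we use $\sqrt2$ times the real and imaginary parts as separate rows.

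This covers random restrictions of the DFT and of other bounded orthonormal systems, which are restricted isometries with high probability \cite{rv}. If the rows are sampled independently from a real bounded orthonormal system of mean-zero functions, then (P2) holds without the signs.

It also covers the full $p\times p^2$ chirp sensing matrix \cite{ahsc}, for an odd prime $p$, in its natural row order. Its coherence is $p^{-1/2}$, so $\delta_{8k}\le1/9$ when $k\le\sqrt p/72$. For fixed $k$ and $p\to\infty$, the noise-free error is $p^{-(r+1)}$ up to logarithms. The corresponding rate in \cite{ay} is $p^{-(r-1/2)/4}$, for a column submatrix multiplied by $U$. Their quantizer is deterministic, whereas ours needs one draw of the signs and the dither.

\begin{rk}
For sub-Gaussian matrices and $\lambda=\lfloor m/\ell\rfloor$, the quantity $\rho$ is $\delta'k/m$ up to logarithms. This is the accuracy obtained in \cite{cy} from the finely quantized vector $b$ itself. Thus the $\sd$ stage discards about $\log_2L$ bits per measurement and loses only logarithmic factors in accuracy.
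\end{rk}

\begin{rk}
The bound \eqref{bound} remains valid above the design level, where the noise is amplified by at most $C_3\omega\sqrt\lambda$. In that range the term $\sigma_k(x)/\sqrt k$ is amplified as well, which does not happen in \eqref{known}.
\end{rk}

\section{The decoder and its analysis}\label{secdec}

The decoder is a form of iterative hard thresholding \cite{bd}. As in quantized versions of that method \cite{jdd,mm,cy}, it rounds the measurements of the current estimate $z$ and compares them with the true ones. Those methods use $b$, which we do not have. We estimate sums of the residual over blocks instead. Combining measurements blockwise goes back to the condensation operators of \cite{cg,hs}. That the hard bound on the state $u$ carries information missed by linear decoders is the principle of consistent reconstruction \cite{tv}.

\subsection{The algorithm}

Divide $x,\eta,\tau,q,\delta,\gamma$ by $\delta'$. Until the end of the proof of Theorem \ref{main} we work in these units. The buffer then has step $1$, its thresholds are the points of $\Z+\frac12$, and $\|x\|_2\le R_0:=1/\delta'$.

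Let $\alpha\in(0,1/100)$ be a small constant, depending only on $r$, which is fixed in the proof of Lemma \ref{onestep}. Until then, $C$ and $c$ denote positive constants that may depend on $r$ but not on $\alpha$. Set
\[
A=\lceil\omega/\alpha\rceil,\qquad \Lambda=A^2\lambda,\qquad J=m/\Lambda .
\]
For large $C_1$ we have $k\Lambda\le m$. Partition $\{1,\dots,m\}$ into at most $J$ intervals, called \emph{blocks}, with lengths in $[\Lambda,2\Lambda)$. The first $\lambda$ and the last $\lambda$ indices of a block are its two \emph{windows}.

Let $\mathcal H$ be the map that keeps $2k$ entries of largest modulus of a vector, and rounds them towards zero to multiples of $\mu=\alpha/(2k\Lambda)$. This rounding moves a vector by at most $\alpha/\Lambda$ in both the $\ell_1$ and $\ell_2$ norms. Write $[t]_a=\max\{-a,\min\{t,a\}\}$ and $b^z=Q_1(\Phi z+\tau)$.

The \emph{levels} are $h_j=2^{j+1}A/\Lambda$ for $j\ge0$, and $j_*$ is the least $j\ge 0$ with $h_j\ge R_0$. To a level $h$ we attach
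\[
\theta=\min\{1,2Ah\},\qquad \nu=h\sqrt{\Lambda/\theta},\qquad \epsilon_h=\alpha\nu/\Lambda .
\]
Since $h\ge2A/\Lambda$, we have
\begin{equation}\label{params}
\nu^2/\Lambda=\max\{h^2,h/(2A)\},\qquad \nu\ge\max\{1,h\},\qquad \Lambda\theta\ge1 .
\end{equation}

Start from $z=0$ and perform the following steps for $h=h_{j_*},h_{j_*-1},\dots,h_1$. The final value of $z$ is $\hat x$.

\begin{enumerate}
\item Compute $F=D^{-r}(q-b^z)$.
\item On each window $W$, find a polynomial $P_W$ of degree less than $r$ that minimizes $\max_{i\in W}|F_i-P_W(i)|$. For a block $B$ with first window $W$ and last window $W'$, put
\[
\hat s_B=P_{W'}^{(r-1)}-P_W^{(r-1)},
\]
the difference of the constant $(r-1)$th derivatives.
\item Let $\psi_i=1$ if $\ip{\phi_i}{z}+\tau_i$ is within distance $Ah$ of a threshold, and $\psi_i=0$ otherwise. Put
\[
G=\frac1m\sum_B[\hat s_B]_{A\nu}\sum_{i\in B}\psi_i\phi_i .
\]
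\item Let $z^+=\mathcal H(z+G)$. If $\|z^+-z\|_2\le2h$, replace $z$ by $z^+$.
\end{enumerate}

The weights $\psi_i$ select the measurements that are likely to have crossed a threshold. They compensate for the fact that a block sum does not show where the crossings occurred.

\subsection{Estimating block sums}

For a window $W=\{i_0+1,\dots,i_0+\lambda\}$ and $d\in\R^m$, put
\[
\osc_W(d)=\max_{i\in W}\Big|\sum_{i_0<j\le i}d_j\Big| .
\]
For $i\in W$ we can write
\begin{equation}\label{split}
(D^{-r}d)_i=P_0(i)+R_i,\qquad P_0(i)=\sum_{j\le i_0}\binom{i-j+r-1}{r-1}d_j,\quad R_i=\sum_{i_0<j\le i}\binom{i-j+r-1}{r-1}d_j .
\end{equation}
Here $P_0$ is a polynomial of degree less than $r$ with $P_0^{(r-1)}=\sum_{j\le i_0}d_j$. The vector $R$ is obtained by summing $d$ inside $W$ a total of $r$ times, so $|R_i|\le\lambda^{r-1}\osc_W(d)$.

Let $\lambda_0=\lfloor\lambda/(2r)\rfloor\ge\lambda/(4r)$. Cut the first $2r\lambda_0$ indices of $W$ into $2r$ intervals of equal length, and call the odd-numbered ones $I_1,\dots,I_r$. Indices in different $I_j$ are at least $\lambda_0$ apart.

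\begin{lem}\label{cheb}
Suppose that $F=D^{-r}d-u$ and $u_-\le u_i\le u_+$ on $W$. Suppose also that each $I_j$ contains an index with $u_i\le u_-+g'$ and an index with $u_i\ge u_+-g'$. Then
\[
\Big|P_W^{(r-1)}+c_0\mathbf 1_{\{r=1\}}-\sum_{j\le i_0}d_j\Big|\le C\big(g'\lambda^{1-r}+\osc_W(d)\big),\qquad c_0:=\frac{u_-+u_+}{2}.
\]
\end{lem}

\begin{proof}
Let $\bar R=\max_{W}|R_i|$ and $E=P_W+c_0-P_0$. Then $F-P_W=R-(u-c_0)-E$ on $W$. The polynomial $P_0-c_0$ approximates $F$ with error at most $(u_+-u_-)/2+\bar R$, so $P_W$ does too. Hence
\[
|u_i-c_0+E(i)|\le(u_+-u_-)/2+2\bar R\qquad(i\in W).
\]
It follows that $E(i)\le g'+2\bar R$ wherever $u_i\ge u_+-g'$, and $E(i)\ge-(g'+2\bar R)$ wherever $u_i\le u_-+g'$. For any choice of $i_j\in I_j$, Lagrange interpolation gives
\[
\frac{E^{(r-1)}}{(r-1)!}=\sum_{j=1}^r\frac{E(i_j)}{\prod_{l\ne j}(i_j-i_l)} .
\]
The $j$th denominator has sign $(-1)^{r-j}$ and modulus at least $\lambda_0^{r-1}$. Choose $i_j$ with $u_{i_j}\ge u_+-g'$ when $r-j$ is even, and with $u_{i_j}\le u_-+g'$ when $r-j$ is odd. This gives $E^{(r-1)}\le r!\,\lambda_0^{1-r}(g'+2\bar R)$. The opposite choice gives the same bound for $-E^{(r-1)}$.
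\end{proof}

To apply Lemma \ref{cheb} in case (G), the state must come close to both ends of its range. The state entering a window depends on all earlier noise, so we require this for every entering state.

Put $g=\alpha\lambda^{r-1}$ and fix a reference signal $x_0$. In case (G), call $W$ \emph{good for $x_0$} if the following holds for every choice of $\bar u_{i_0-r+1},\dots,\bar u_{i_0}\in\Z/L\Z$. The solution of
\begin{equation}\label{modrec}
\sum_{j=0}^r(-1)^j\binom rj\bar u_{i-j}\equiv b_i^{x_0}-L/2\pmod L,\qquad i\in W,
\end{equation}
visits every arc $\{a,a+1,\dots,a+\lfloor g\rfloor\}\subseteq\Z/L\Z$ during each of $I_1,\dots,I_r$. In case (S), every window is called good. A block is good if both of its windows are. This event depends only on $x_0$ and on the pairs $(\phi_i,\tau_i)$ in the block.

\begin{lem}\label{good}
If $C_2$ is large enough in terms of $r$ and $\alpha$, then for fixed $x_0$ each block is good with probability at least $1-\alpha/A^2$.
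\end{lem}

\begin{proof}
Only case (G) needs proof. Condition on $\Phi$. Since $\tau_i$ is uniform on an interval of length $L$, the residues $b_i^{x_0}\bmod L$ are independent and uniform. For a fixed entering state, the same is then true of the $\bar u_i$. A given arc is therefore missed during a given $I_j$ with probability at most $e^{-g\lambda_0/L}$. There are two windows, $r$ intervals, $L$ arcs and $L^r$ entering states. By \eqref{step}, $L\le\lambda^r/(C_2\log(\kappa\lambda))$, so the failure probability is at most
\[
2rL^{r+1}\exp\Big(-\frac{\alpha\lambda^r}{4rL}\Big)\le2r\lambda^{r(r+1)}(\kappa\lambda)^{-\alpha C_2/(4r)} .
\]
Since $A\le2\kappa^3/\alpha$ and $\kappa\ge3$, this is at most $\alpha/A^2$ for large $C_2$.
\end{proof}

\begin{lem}\label{sums}
Let $C_2\ge2/\alpha$, and let $B$ be a block that is good for $x_0$, with windows $W$ and $W'$. Put $d=b^{x_0}-b^z$, $s_B=\sum_{i\in B}d_i$ and $N=\sum_{i\in B}|b_i-b_i^{x_0}|$. Then, for every input $y$,
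\begin{equation}\label{sumerr}
|\hat s_B-s_B|\le C\big(\alpha+N+\osc_W(d)+\osc_{W'}(d)\big).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{state}, $F=D^{-r}(b-b^z)-u$. We claim that the hypothesis of Lemma \ref{cheb} holds in both windows with $g'=g+2t$, where $t=\lambda^{r-1}N$.

In case (S), take $u_\pm=\pm\gamma$. The claim holds because \eqref{step} gives $2\gamma\le g$.

In case (G), take $u_-=-L/2$ and $u_+=L/2-1$. Let $\bar u$ solve \eqref{modrec} with the entering state of $u$. Since $q_i\equiv L/2\pmod L$, the difference $u_i-\bar u_i$ is congruent to the $r$-fold sum of $b-b^{x_0}$ inside the window. That sum is an integer of modulus at most $t$. When $\bar u_i$ lies in the arc starting at $u_-+t$, we have $u_i\equiv u_-+j$ for some $0\le j\le g'$. As $u_-\le u_i\le u_+$, this forces $u_i\le u_-+g'$. In the same way, the arc ending at $u_+-t$ gives an index with $u_i\ge u_+-g'$.

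Now apply Lemma \ref{cheb} to $b-b^z$ in both windows and subtract. The constant $c_0$ cancels, so $\hat s_B$ approximates $\sum_{B\setminus W'}(b_i-b_i^z)$. This sum differs from $s_B$ by at most $N+\osc_{W'}(d)$. Finally, $\osc(b-b^z)\le\osc(d)+N$ in each window, and $g'\lambda^{1-r}=\alpha+2N$.
\end{proof}

\subsection{One iteration}

We first reduce signals and noise to finitely many cases, using Maurey's empirical method as in \cite{rv}. Let $N_0=\lceil16K^2k\log(4m)\rceil$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Let $\mathcal T_h$ consist of those averages of $N_0$ vectors from $\{0,\pm2\sqrt k\,\epsilon_h\mathbf e_1,\dots,\pm2\sqrt k\,\epsilon_h\mathbf e_n\}$ that have $\ell_2$ norm at most $3\epsilon_h$. This set does not depend on $\Phi$, and $|\mathcal T_h|\le(2n+1)^{N_0}$.

\begin{lem}\label{net}
Let $x_0=\mathcal H(x)$ and $\epsilon=\|\eta\|_\infty+\sigma_k(x)/\sqrt k$. Then $\|x-x_0\|_2\le\epsilon+\alpha/\Lambda$. If $\|\Phi\|_{\max}\le K$ and $\epsilon\le\epsilon_h$, then there is $t_0\in\mathcal T_h$ with
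\begin{equation}\label{tube}
|y_i-\ip{\phi_i}{x_0}|\le\beta_i:=|\ip{\phi_i}{t_0}|+2\epsilon_h\qquad\text{for all } i.
\end{equation}
\end{lem}

\begin{proof}
The entries of $x$ outside the $2k$ largest have modulus at most $\sigma_k(x)/k$, and their moduli sum to at most $\sigma_k(x)$. Their $\ell_2$ norm is therefore at most $\sigma_k(x)/\sqrt k$, which gives the first claim.

Since $\alpha/\Lambda\le\epsilon_h$, the vector $t=x-x_0$ has $\|t\|_2\le2\epsilon_h$ and $\|t\|_1\le2\sqrt k\,\epsilon_h$. Thus $t$ is the mean of a random vector with values in $\{0,\pm2\sqrt k\,\epsilon_h\mathbf e_j\}$. Let $t_0$ be the average of $N_0$ independent copies. By Hoeffding's inequality,
\[
\Prob\big(\|\Phi(t-t_0)\|_\infty>\epsilon_h\big)\le2m\,e^{-N_0/(8K^2k)}\le1/8 .
\]
Also $\E\|t-t_0\|_2^2\le4k\epsilon_h^2/N_0\le\epsilon_h^2/4$. Hence some realization has $\|\Phi(t-t_0)\|_\infty\le\epsilon_h$ and $\|t-t_0\|_2\le\epsilon_h$. It lies in $\mathcal T_h$ and satisfies \eqref{tube}.
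\end{proof}

The next lemma shows that $G$ approximates the ideal step $x_0-z$.

\begin{lem}\label{onestep}
Let $\alpha$ be small enough in terms of $r$, and let $C_2$ be as in Lemmas \ref{good} and \ref{sums}. Fix a level $h$, vectors $x_0,z\in\Sigma_{2k}^n$ with $\|x_0-z\|_2\le h$, a vector $t_0\in\mathcal T_h$, and a unit vector $v\in\Sigma_{4k}^n$. With probability at least $1-e^{-cJ/A^2}$, every input $y$ satisfying \eqref{tube} gives
\[
\ip{G-(x_0-z)}{v}\le\Big(\frac19+\frac1{100}\Big)h .
\]
\end{lem}

\begin{proof}
We use two elementary estimates. First, for any random variable $Y$ with the required moments,
\begin{equation}\label{mgf}
\log\E e^{tY}\le t\,\E Y+\tfrac12t^2\,\E\big(Y^2e^{|tY|}\big).
\end{equation}
Second, $T:=\sqrt{A/\kappa}$ satisfies $T\ge\alpha^{-1/2}\log\kappa\ge10$. So $\kappa^2\le e^{T/5}$, and
\begin{equation}\label{small}
\kappa A\,e^{-\sqrt{A/\kappa}}=\kappa^2T^2e^{-T}\le CT^{-2}\le C\alpha .
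\end{equation}

Put $f_i=\ip{\phi_i}{x_0-z}$, $a_i=\ip{\phi_i}{v}$ and $d=b^{x_0}-b^z$, and define
\[
\xi_B=\frac1\nu\sum_{i\in B}d_i,\qquad \zeta_B=\frac1{\sqrt{\Lambda\theta}}\sum_{i\in B}\psi_ia_i .
\]
Since $\nu\sqrt{\Lambda\theta}=h\Lambda$,
\begin{equation}\label{Gv}
\ip Gv=\frac hJ\sum_B[\hat s_B/\nu]_A\,\zeta_B .
\end{equation}

\smallskip
\noindent\textbf{Step 1. Moments.} Given $\phi_i$, the number $\ip{\phi_i}{z}+\tau_i$ is uniform modulo $1$. Hence $\psi_i$ is independent of $\phi_i$ and equals $1$ with probability $\theta$. Also $d_i\in\{\lfloor f_i\rfloor,\lceil f_i\rceil\}$, and
\[
\E(d_i\mid\phi_i)=f_i,\qquad \E(|d_i|\mid\phi_i)=|f_i|,\qquad \E(d_i^2\mid\phi_i)\le f_i^2+|f_i| .
\]
In particular, $d_i$ and $\psi_ia_i$ have mean zero. By (P2) and \eqref{params},
\begin{equation}\label{second}
\E d_i^2\le\kappa^2h^2+\kappa h\le\frac{3\kappa A\nu^2}{\Lambda},\qquad\quad \sum_B\E\zeta_B^2\le\frac{10}9J .
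\end{equation}

Apply \eqref{mgf} to $\psi_ia_i$ with $t=\pm1/(\kappa\sqrt{\Lambda\theta})$. Here $|t|\le1/\kappa$, and $\E(\psi_ia_i^2e^{|a_i|/\kappa})\le C\theta\kappa^2$. Next apply it to $d_i$ with $t=\pm1/(\nu\sqrt{\kappa A})$. Here $|td_i|\le1+|f_i|/(\kappa h)$, so $\E(d_i^2e^{|td_i|})\le C(\kappa^2h^2+\kappa h)$. In both cases the right side of \eqref{mgf} is at most $C/\Lambda$. Summing over a block gives
\[
\E e^{|\zeta_B|/\kappa}\le C,\qquad \E e^{|\xi_B|/\sqrt{\kappa A}}\le C .
\]
We have $(|\xi|-A)_+^2\le2\kappa A\,e^{(|\xi|-A)/\sqrt{\kappa A}}$. For $|\zeta|>A$ we also have $\zeta^2e^{|\zeta|/A}\le C\kappa^2e^{-A/(2\kappa)}e^{|\zeta|/\kappa}$. So \eqref{small} yields, for small $\alpha$,
\begin{equation}\label{tails}
\E\big(\xi_B-[\xi_B]_A\big)^2\le C\alpha,\qquad\quad \E\big(\zeta_B^2e^{|\zeta_B|/A}\big)\le3\,\E\zeta_B^2+1 .
\end{equation}

\smallskip
\noindent\textbf{Step 2. The main term.} Products with different indices have mean zero, so
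\[
\frac hJ\sum_B\E\,\xi_B\zeta_B=\frac1m\sum_i\E\,\psi_id_ia_i .
\]
If $|f_i|\le Ah$ and $d_i\ne0$, then a threshold lies within $Ah$ of $\ip{\phi_i}z+\tau_i$, so $\psi_i=1$. By H\"older's inequality, (P2) and \eqref{small},
\[
|\E\,\psi_id_ia_i-\E f_ia_i|\le\E\big(|f_ia_i|\mathbf 1_{\{|f_i|>Ah\}}\big)\le C\kappa^2h\,e^{-A^2/(2\kappa^2)}\le C\alpha h .
\]
The supports of $x_0-z$ and $v$ together have at most $8k$ elements. On these coordinates, $\frac1m\E\Phi^T\Phi$ is within $1/9$ of the identity in operator norm. Therefore
\begin{equation}\label{mainterm}
\frac hJ\sum_B\E\,\xi_B\zeta_B\le\ip{x_0-z}{v}+\Big(\frac19+C\alpha\Big)h .
\end{equation}

\smallskip
\noindent\textbf{Step 3. A majorant that does not depend on $y$.} Split $t_0$ into groups of $k$ entries in order of decreasing modulus, and apply (P2) to each group. This gives
\[
\Big(\frac1m\E\|\Phi t_0\|_2^2\Big)^{1/2}\le\sqrt{10/9}\,\Big(\|t_0\|_2+\frac{\|t_0\|_1}{\sqrt k}\Big)\le6\epsilon_h ,
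\]
and so $\frac1m\sum_i\E\beta_i^2\le64\epsilon_h^2$.

Let $n_i$ be the number of thresholds within distance $\beta_i$ of $\ip{\phi_i}{x_0}+\tau_i$, and let $N_B=\sum_{i\in B}n_i$. Every $y$ satisfying \eqref{tube} has $|b_i-b_i^{x_0}|\le n_i$. Given $\Phi$, the $n_i$ are independent, with mean $2\beta_i$ and variance at most $2\beta_i$. Hence $\E(N_B^2\mid\Phi)\le8\Lambda\sum_{i\in B}\beta_i^2+2\sum_{i\in B}\beta_i$, and
\[
\frac1J\sum_B\E N_B^2\le512(\Lambda\epsilon_h)^2+16\Lambda\epsilon_h\le C\alpha\nu^2 .
\]
By Doob's maximal inequality and \eqref{second}, each window satisfies
\[
\E\osc_W(d)^2\le12\lambda\kappa A\nu^2/\Lambda=12(\kappa/A)\nu^2\le12\alpha\nu^2 .
\]

If $B$ is not good for $x_0$, let $\Delta_B=2A$. If it is good, let $\Delta_B$ be the smaller of $2A$ and $\nu^{-1}$ times the right side of \eqref{sumerr}, with $N_B$ in place of $N$. The last two displays and Lemma \ref{good} give
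\begin{equation}\label{Delta}
\frac1J\sum_B\E\Delta_B^2\le C\alpha .
\end{equation}
By Lemma \ref{sums}, $|[\hat s_B/\nu]_A-[\xi_B]_A|\le\Delta_B$. So \eqref{Gv} shows that, for every $y$ satisfying \eqref{tube},
\[
\ip Gv\le\frac hJ\sum_BX_B,\qquad X_B:=[\xi_B]_A\,\zeta_B+\Delta_B|\zeta_B| .
\]
Each $X_B$ is a function of the pairs $(\phi_i,\tau_i)$ with $i\in B$ alone. Thus the $X_B$ are independent, even though the quantizer has memory.

\smallskip
\noindent\textbf{Step 4. Concentration.} By the Cauchy--Schwarz inequality and \eqref{second}--\eqref{Delta},
\[
\frac hJ\sum_B\E X_B\le\ip{x_0-z}v+\Big(\frac19+C\sqrt\alpha\Big)h .
\]
We now fix $\alpha$ so small that \eqref{tails} holds and $C\sqrt\alpha\le1/200$. Since $|X_B|\le3A|\zeta_B|$, the bounds \eqref{mgf}, \eqref{second} and \eqref{tails} give
\[
\log\E\exp\Big(t\sum_B(X_B-\E X_B)\Big)\le20t^2A^2J\qquad\text{for }0<t\le\frac1{3A^2}.
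\]
Take $t=1/(8000A^2)$. By Markov's inequality, $\sum_B(X_B-\E X_B)\le J/200$ with probability at least $1-e^{-cJ/A^2}$.
\end{proof}

\subsection{Proofs of the error bounds}

From here on, constants may depend on $\alpha=\alpha(r)$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal Z$ be the set of vectors in $\Sigma_{2k}^n$ with entries in $\mu\Z$ and norm at most $3R_0$. Then $|\mathcal Z|\le(n(1+6R_0/\mu))^{2k}$. For each set of $\min\{4k,n\}$ coordinates, choose a $1/2$-net of the corresponding unit sphere with at most $5^{4k}$ points. Let $\mathcal V$ be the union of these nets.

Apply Lemma \ref{onestep} to all levels $h_1,\dots,h_{j_*}$, all $x_0,z\in\mathcal Z$ with $\|x_0-z\|_2\le h$, all $t_0\in\mathcal T_h$ and all $v\in\mathcal V$. Since $k\Lambda\le m$ and $j_*\le C\cL$, there are at most $\exp(CK^2k\cL^2)$ cases. On the other hand,
\[
J/A^2=m/(A^4\lambda)\ge\ell/A^4\ge c\,C_1K^2k\cL^2 .
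\]
So for large $C_1$, with probability at least \eqref{prob}, the conclusion of the lemma holds in all cases and $\|\Phi\|_{\max}\le K$. Assume this event. Fix $x$ and $\eta$, and let $x_0=\mathcal H(x)\in\mathcal Z$.

Consider an iteration at a level $h$ with $\epsilon\le\epsilon_h$, and suppose that $\|z-x_0\|_2\le h$. Every level that is run satisfies $h<2R_0$, so $z\in\mathcal Z$. Let $S$ be the set of indices that $\mathcal H$ keeps in $z+G$, and let $\Omega$ be a set of $\min\{4k,n\}$ indices containing $S\cup\operatorname{supp}x_0$. Lemmas \ref{net} and \ref{onestep}, with the net for $\Omega$, give
\[
\|(z+G-x_0)_\Omega\|_2\le2\Big(\frac19+\frac1{100}\Big)h .
\]
The vector $(z+G)_S$ is at least as close to $(z+G)_\Omega$ as $x_0$ is. Hence
\[
\|z^+-x_0\|_2\le4\Big(\frac19+\frac1{100}\Big)h+\frac\alpha\Lambda\le\frac h2 .
\]
In particular $\|z^+-z\|_2\le2h$, so the step is accepted.

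By \eqref{params}, the condition $\epsilon\le\epsilon_h$ is equivalent to
\[
h\ge h^\sharp:=\min\big\{\sqrt\Lambda\,\epsilon/\alpha,\ 2A\Lambda\epsilon^2/\alpha^2\big\}.
\]
Let $j$ be the largest index in $\{1,\dots,j_*\}$ with $h_j<h^\sharp$, or $j=0$ if there is none. Initially $\|z-x_0\|_2\le R_0\le h_{j_*}$. By induction, $\|z-x_0\|_2\le h_j$ after the levels above $h_j$ have been run. The remaining iterations move $z$ by at most $4h_j$ in total. Thus $\|\hat x-x_0\|_2\le5\max\{h_0,h^\sharp\}$.

If $\epsilon>h_0$, then $\epsilon\le h^\sharp$. So Lemma \ref{net} gives $\|x-x_0\|_2\le2\max\{h_0,h^\sharp\}$. In the present units $\rho=1/(\omega\lambda)$, and we have $h_0\le\rho$, $\sqrt\Lambda\le C\omega\sqrt\lambda$ and $A\Lambda\le C\omega^2/\rho$. This proves \eqref{bound}, which is unchanged when we return to the original units.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tuned}]
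Let $\lambda_{\min}=\lceil C(\log\kappa)^{1/r}\rceil$, with $C$ so large that $\lambda\ge2r$ and $\lambda^r\ge8C_2\log(\kappa\lambda)$ for all $\lambda\ge\lambda_{\min}$. For $\lambda_{\min}\le\lambda\le m$, let $L$ be the largest multiple of $4$ not exceeding $\lambda^r/(C_2\log(\kappa\lambda))$, and put $\delta'=\delta/L$. Then \eqref{step} holds and $\delta'\ge\delta m^{-r}$. Hence $\ell\le\bar\ell:=C\omega^4K^2k\cL_0^2$, and $\rho$ is within constant factors of
\[
\rho_\lambda:=\delta\lambda^{-r-1}\log(\kappa\lambda)/\omega .
\]
For large $C_4$ we have $\lambda_{\min}\le m/\bar\ell$. Also $\rho_{\lambda_{\min}}\ge c\,\delta/\omega^2\ge c\,\omega\epsilon_0$. Choose the largest integer $\lambda\le m/\bar\ell$ with $\rho_\lambda\ge c\,\omega\epsilon_0$. For $\epsilon\le\epsilon_0$, Theorem \ref{main} bounds the error by $C\rho_\lambda$. If $\lambda=\lfloor m/\bar\ell\rfloor$, this is at most $\delta(\ell_0/m)^{r+1}$ for large $C_4$. Otherwise $\rho_\lambda\le2^{r+1}\rho_{\lambda+1}\le C\omega\epsilon_0$.
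\end{proof}

\begin{proof}[Proof of Corollary \ref{onebit}]
Take $\lambda=\lfloor m/\bar\ell\rfloor$, with $\bar\ell$ as in the previous proof.

\textbf{Case 1.} Let $r\ge2$. By \cite{dgk}, there is a one-bit $r$th order scheme and a constant $\gamma=\gamma(r)\ge1$ such that $\|u\|_\infty\le\gamma$ for all inputs bounded by $1/2$. Use case (S) with $\delta'=C_2\gamma\lambda^{1-r}$. For large $C_4$ we have $\|b\|_\infty\le1/8+\delta'\le1/2$, and the error is at most $C\lambda^{-r}\le(\ell_0/m)^r$.

\textbf{Case 2.} Let $r=1$. Use the greedy scheme with $\delta=2$ and with $L\ge8$ as in the previous proof, but take $\tau_i$ uniform on $[-3/4,3/4)$. Then $|b_i|\le1/8+3/4+1/L\le1$. So $u_{i-1}+b_i\in[-2,2)$, and $q_i=\pm1$.

In units of $\delta'$, the dither has integer length $3L/4$, so it is still uniform modulo $1$. Only Lemma \ref{good} used more than this. Given $\Phi$, the variable $b_i^{x_0}$ takes each of $3L/4-1$ consecutive values with probability $4/(3L)$. Every residue modulo $L$ is a sum of such values of $b_{i-1}^{x_0}$ and $b_i^{x_0}$ in at least $L/2-2\ge L/4$ ways. Hence, given the past up to time $i-2$, the state $\bar u_i$ takes each value with probability at least $1/(3L)$. The interval $I_1$ contains at least $\lambda/8$ disjoint pairs of consecutive indices, so an arc is missed with probability at most $e^{-\alpha\lambda/(24L)}$. Thus Lemma \ref{good} holds after enlarging $C_2$. The error is at most $C\lambda^{-2}\log(\kappa\lambda)\le(\ell_0/m)^2$ for large $C_4$.
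\end{proof}

\section{Lower bounds with and without the buffer}\label{seclower}

We now show that the exponent in Corollary \ref{tuned} cannot be improved, and that the buffer is responsible for it. We write $\delta'=0$ for the scheme (G) with the buffer removed, so that $b=y+\tau$. Decoders may depend on $\Phi$ and $\tau$ in any way.

\begin{Theor}\label{lower}
Consider the scheme (G), with $\delta/\delta'$ an even integer or $\delta'=0$. Let $k\le\min\{m,n\}$. Let $\Phi$ be a deterministic or random matrix, independent of $\tau$, with $\E\|\Phi v\|_2^2\le4m\|v\|_2^2$ for all $v\in\Sigma_k^n$. Each of the following statements holds with probability at least $1/2$, with constants depending only on $r$.
\begin{enumerate}
\item[(a)] For every decoder there is $x\in\Sigma_k^n$ with $\|x\|_2\le1$ such that, in the absence of noise,
\[
\|x-\hat x\|_2\ge c\min\Big\{1,\ \delta\Big(\frac{k}{m\log(2m)}\Big)^{r+1}\Big\}.
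\]
\item[(b)] If $\delta'=0$ and the rows of $\Phi$ are independent with mean zero, then (a) holds with the exponent $r+1/2$ in place of $r+1$.
\item[(c)] Let $\delta'=0$, let $\Phi$ satisfy (P2), fix an integer $1\le\lambda\le m$, and put $h=\delta\lambda^{1/2-r}/(8m)$. Then there is $\eta$ with $\|\eta\|_\infty\le C\kappa h\sqrt{\log(2m)/\lambda}$ such that the inputs $\Phi(h\mathbf e_1)+\eta$ and $0$ give the same $q$.
\end{enumerate}
\end{Theor}

To compare (c) with Corollary \ref{tuned}, take a sub-Gaussian matrix, with $k$ and $\delta$ fixed and $n$ polynomial in $m$, and let $\lambda=\lceil\sqrt m\rceil$. At the noise level $\epsilon_0$ given by (c), every decoder for the unbuffered scheme has worst-case error at least $c\,\epsilon_0m^{1/4}/\sqrt{\log m}$. With a tuned buffer, the error is $O(\epsilon_0)$.

\begin{proof}
Let $b^0,q^0,u^0$ correspond to the input $y=0$. For another input $y$, independent of $\tau$, put $d=b-b^0$ and $w=D^{-r}d$. By \eqref{state}, $D^{-r}(q-q^0)=u^0+w-u$. The left side lies in $\delta\Z^m$ and $u\in[-\delta/2,\delta/2)^m$, so
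\begin{equation}\label{stream}
D^{-r}(q-q^0)=Q_\delta(u^0+w).
\end{equation}

Suppose first that $\delta'>0$. The vector $u^0$ is a function of $b^0\bmod\delta$, and each $u_i^0$ is uniform on $\delta'\Z\cap[-\delta/2,\delta/2)$. The vector $d=Q_{\delta'}(y+\tau-b^0)$ depends on the dither only through $\tau-b^0$, which is independent of $b^0\bmod\delta$. So $u^0$ and $d$ are independent. Also $\E|d_i|=\E|y_i|$, and
\begin{equation}\label{cross}
\E|Q_\delta(u_i^0+a)-Q_\delta(u_i^0+a')|=|a-a'|\qquad\text{for }a,a'\in\delta'\Z .
\end{equation}
When $\delta'=0$, we have $d=y$, and the same statements hold with $\R$ in place of $\delta'\Z$. In particular,
\begin{equation}\label{same}
\Prob(q\ne q^0)\le\E\|w\|_1/\delta .
\end{equation}

\smallskip
\noindent\textbf{Parts (a) and (b).} Let $s=r+1$ in (a) and $s=r+1/2$ in (b). Let $y=\Phi x$, with $x\in\Sigma_k^n$ and $\|x\|_2\le h$. Then $\E\|d\|_1\le2mh$. Partition the indices into intervals of length at most $\lambda$, and write $w=P_0+R$ on each interval as in \eqref{split}. The coefficients in $R$ are at most $\lambda^{r-1}$, and each $d_j$ enters at most $\lambda$ entries of $R$. So $\|R\|_1\le\lambda^r\|d\|_1$. In (b), the $d_j$ are independent and centred, which gives $\E\|R\|_2^2\le4mh^2\lambda^{2r-1}$. In both cases,
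\begin{equation}\label{rem}
\E\|R\|_1\le2mh\lambda^{s-1}.
\end{equation}

Let $J=\lfloor k/(C'\log(2m))\rfloor$, where $C'$ is large in terms of $r$. If $J=0$, use a single interval, so that $\lambda=m$ and $w=R$. Take $h=\min\{1,\delta m^{-s}/4\}$. By \eqref{same} and \eqref{rem}, the signals $0$ and $h\mathbf e_1$ give the same $q$ with probability at least $1/2$. Since $k<C'\log(2m)$, this proves the claim.

If $J\ge1$, use $J$ intervals, with $\lambda=\lceil m/J\rceil$ and $h=\min\{1,\delta\lambda^{-s}\}$. On each interval, round the monomial coefficients of $P_0$ to multiples of $\delta/(rm^r)$. Then, if $\delta'>0$, round the values of the new polynomial to $\delta'\Z$. Call the resulting vector $\tilde P$. The first rounding changes each value by at most $\delta/m$. So does the second, because $P_0$ takes values in $\delta'\Z$. By \eqref{cross} and \eqref{rem},
\[
\E\|Q_\delta(u^0+w)-Q_\delta(u^0+\tilde P)\|_1\le\E\|R\|_1+2\delta\le4\delta J .
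\]
Call $x$ \emph{typical} if this $\ell_1$ norm is at most $32\delta J$ and $\|d\|_1\le16m\delta$. By Markov's inequality, each fixed $x$ is typical with probability at least $3/4$.

For typical $x$, the coefficients of $P_0$ have modulus at most $Cm^r\delta$. So $\tilde P$ takes at most $(Cm^{2r})^{rJ}$ values. There are at most $(2m+1)^{32J}$ vectors in $\delta\Z^m$ with $\ell_1$ norm at most $32\delta J$. By \eqref{stream}, for any realization of $(\Phi,\tau)$, the typical signals produce at most $(2m)^{CJ}$ outputs $q$. This is less than $2^{k-1}$ if $C'$ is large.

The ball of radius $h$ in the first $k$ coordinates contains $2^k$ points at mutual distance at least $h/2$. With probability at least $1/2$, at least half of them are typical. Two of them then give the same $q$, and every decoder has error at least $h/4$ on one of the two. Since $\lambda\le Cm\log(2m)/k$, this proves (a) and (b).

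\smallskip
\noindent\textbf{Part (c).} Let $a=\Phi\mathbf e_1$. Let $M$ be the averaging matrix $(Ma)_i=\lambda^{-1}\sum_{j=1}^\lambda a_{i-j}$, where $a_i=0$ for $i\le0$. Then $I-M=DS$, where $S$ is causal convolution with $(1-j/\lambda)_{0\le j<\lambda}$. Put
\[
\eta=h\big((I-M)^r-I\big)a .
\]
The input is $y=h(I-M)^ra$, so $w=hS^ra$. By Young's inequality, the kernel of $S^r$ has $\ell_2$ norm at most $\lambda^{r-1/2}$. Hence $\E\|w\|_1\le2mh\lambda^{r-1/2}=\delta/4$, and \eqref{same} gives $q=q^0$ with probability at least $3/4$.

The kernel of $(I-M)^r-I$ has $\ell_2$ norm at most $2^r\lambda^{-1/2}$. The entries of $a$ are independent, centred and sub-Gaussian. So Hoeffding's inequality and a union bound give $\|\eta\|_\infty\le C\kappa h\sqrt{\log(2m)/\lambda}$ with probability at least $3/4$.
\end{proof}

\section{Conclusion}

The digital buffer of \cite{ay} was introduced to make a change of basis practical. We have shown that its rounding step is useful in its own right. For sub-Gaussian matrices and the dithered greedy scheme, it raises the error exponent to $r+1$, the best possible for that scheme. It also keeps the noise gain constant up to a design level. Neither property can be achieved by better decoding alone. With random signs, the exponent $r+1$ extends to restricted isometries with bounded entries, without the matrix $U$ or the property (P1).

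Three questions remain open. For matrices with bounded entries, our bound involves $k^3$, and we do not know the correct power of $k$. We do not know whether the dither and the signs can be chosen explicitly. Finally, our decoder is iterative, and it would be interesting to reach the same rate with a single convex program.

\end{document}
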